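\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf When can step-sizes replace the natural gradient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent attains the Cram\'er--Rao bound in an exponential family when its potential is the log-partition function. We ask whether other potentials can attain the bound if the step-size is an arbitrary function of the past data. For step-sizes of order $o(t^{-1/2})$ we answer this for every family. In dimension at most two, every potential can be made Fisher efficient. In dimension three or more, no potential other than the log-partition function can be, up to scaling and affine terms. For unrestricted step-sizes the answer depends on the family. The lower bound persists for Gaussian families from dimension three on, and for all log-concave families of sufficiently large dimension. It fails for every discrete family: there, in any dimension, every potential can be made Fisher efficient with step-sizes that exceed $t^{-1/2}$ only by logarithmic factors.
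\end{abstract}

\section{Introduction}

An online gradient method is specified by a geometry and a sequence of step-sizes. Raskutti and Mukherjee~\cite{RM} showed that mirror descent is natural gradient descent in dual co-ordinates. Using a theorem of Amari~\cite{Amari}, they deduced that it is Fisher efficient in an exponential family when its Bregman divergence is the one belonging to the family. They also asked whether adaptive step-sizes can improve mirror descent. With the matching divergence the Cram\'er--Rao bound is already attained, so we ask whether adaptive step-sizes extend their efficiency result to other divergences.

\subsection{Exponential families and Fisher efficiency}

Let $\nu$ be a measure on $\R^p$ that is not supported on a hyperplane. Consider the densities
\[
p(y\mid\theta)=\exp(\langle\theta,y\rangle-G(\theta)),\qquad\theta\in\Theta,
\]
with respect to $\nu$. Throughout, $\Theta$ is compact and convex with non-empty interior $\Theta^\circ$, and $G$ is finite near $\Theta$. The mean of $y$ is $g(\theta)=\nabla G(\theta)$ and its covariance is $\nabla^2G(\theta)\succ0$. The family is \emph{discrete} if $\nu$ is purely atomic, and \emph{log-concave} if $\nu$ has a log-concave Lebesgue density. By a \emph{Gaussian} family we mean a normal location family with known covariance.

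Given independent observations $y_1,y_2,\dots$, estimators $\mu_t$ of the mean are \emph{Fisher efficient} if
\[
t\,\E_\theta\big[(\mu_t-g(\theta))(\mu_t-g(\theta))^\top\big]\to\nabla^2G(\theta)\qquad\text{for all }\theta\in\Theta^\circ .
\]
The limit is the inverse Fisher information of the mean parameter. It is attained by the sample mean $\bar y_t$.

\subsection{Mirror descent with adaptive step-sizes}

A \emph{potential} is a smooth function $F$ with $\nabla^2F\succ0$ near $\Theta$. Its Bregman divergence is $B_F(\theta,\theta')=F(\theta)-F(\theta')-\langle\nabla F(\theta'),\theta-\theta'\rangle$. Starting from a fixed $\theta_0\in\Theta$, mirror descent on the log loss is
\begin{equation}\label{MD}
\theta_{t+1}=\arg\min_{\theta\in\Theta}\big\{\alpha_t\langle\theta,\mu_t-y_{t+1}\rangle+B_F(\theta,\theta_t)\big\},\qquad\mu_t=g(\theta_t).
\end{equation}
A \emph{rule} chooses $\alpha_t\in[0,\infty)$ as a measurable function of $y_1,\dots,y_t$ and an independent random seed. It may use the model and unlimited memory. The rules of Kesten~\cite{Kesten} and Amari~\cite{Amari}, which use past gradients or losses, are of this type. A rule has \emph{small steps} if $\sqrt t\,\alpha_t\to0$ almost surely under each $\theta\in\Theta^\circ$. Every non-increasing, square-summable sequence has this property.

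For $F=G$, $\alpha_t=1/(t+1)$ and no constraint, $\mu_t$ is the sample mean. For general $F$ and $\alpha_t=a/t$, the standardized asymptotic variances are $(a\lambda_i)^2/(2a\lambda_i-1)$, where $\lambda_i$ are the eigenvalues of $(\nabla^2F)^{-1}\nabla^2G$ and $2a\lambda_i>1$ is assumed~\cite{Fabian}. These schedules are therefore efficient only where the two Hessians are proportional. The calculation says nothing about general rules.

\subsection{Our contribution}

Theorem~\ref{ThmLower} is a lower bound for adaptive rules. At almost every parameter where the Hessians are not proportional, however slight the mismatch, it gives an excess risk bounded below independently of the rule. It applies to rules with small steps when $p\ge3$, and to all rules in a class of families that we call diffuse. Theorem~\ref{ThmUpper} shows that such hypotheses are needed. It constructs an efficient rule for every potential when $p\le2$, and in every dimension for a class that includes all discrete families. Table~\ref{Tab} summarizes the results, which settle the question for the Gaussian, Bernoulli and Poisson examples of~\cite{RM} and their multivariate versions.

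\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Family & Small steps & Arbitrary steps\\\hline
Gaussian & if and only if $p\le2$ & if and only if $p\le2$\\\hline
Bernoulli, Poisson, any discrete family & if and only if $p\le2$ & for every $p$\\\hline
Log-concave & if and only if $p\le2$ & yes if $p\le2$, no if $p\ge p_0$\\\hline
\end{tabular}
\caption{Can every potential be made Fisher efficient? Here $p_0$ is a universal constant.}\label{Tab}
\end{table}

\section{A lower bound through dual co-ordinates}

In this section we show that a mismatched iterate must repeatedly move away from the sample mean, and that it cannot return quickly enough to be efficient.

The true parameter is $\theta^*\in\Theta^\circ$, with $\mu^*=g(\theta^*)$ and $w^*=\nabla F(\theta^*)$. We write $\E_t$ for expectation given the history at time $t$. Positive constants $c,C$ may change from line to line. They may depend on $\nu$, $F$, $\Theta$ and a compact subset of $\Theta^\circ$ containing $\theta^*$, but not on the rule or on time.

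\subsection{Mirror descent as a controlled random walk}

The maps $g$ and $\nabla F$ are bi-Lipschitz on $\Theta$, and $y$ has an exponential moment uniformly over $\Theta$. Put $w_t=\nabla F(\theta_t)$. The first-order condition in~\eqref{MD} gives
\begin{equation}\label{dual}
w_{t+1}=w_t+\alpha_t(y_{t+1}-\mu_t)\qquad\text{unless }\theta_{t+1}\in\partial\Theta .
\end{equation}
In all cases, comparing the objective at $\theta_{t+1}$ and at $\theta_t$ gives
\begin{equation}\label{move}
|w_{t+1}-w_t|\le C\alpha_t|y_{t+1}-\mu_t| .
\end{equation}
The algorithm is unchanged by the substitution $y\mapsto Ay$, $\theta\mapsto A^{-\top}\theta$. We may therefore \emph{standardize} at a given parameter, so that $\nabla^2G=I$ there. This changes norms by bounded factors.

By~\eqref{dual}, the rule chooses the length of each step of a random walk. We distinguish two kinds of families according to whether this choice can bring the walk close to a given point.

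\begin{definition}
The family is \emph{diffuse} if there are $m\in(0,1]$ and $c_0>0$ such that, under each $\theta\in\Theta$, the vector $\xi=\nabla^2G(\theta)^{-1/2}(y-g(\theta))$ satisfies
\begin{equation}\label{diffuse}
\E(1+|x+s\xi|^2)^{-m}\le(1+|x|^2+c_0s^2)^{-m}
\end{equation}
for all $x\in\R^p$ and $s\ge0$. It is \emph{steerable} if for each $\theta\in\Theta$ and each unit vector $u$ there are finitely many numbers $s_1,\dots,s_N\ge0$ with
\[
\E_\theta\log\Big|u+\sum_{i=1}^Ns_i(y_i-g(\theta))\Big|<0 .
\]
The value $-\infty$ is allowed.
\end{definition}

Steerable families are treated in Section~\ref{SecSteer}. The next lemma supplies the cases of~\eqref{diffuse} that we need.

\begin{lemma}\label{LemDiffuse}
Let $p\ge3$.
\begin{enumerate}
\item[(i)] In every family, \eqref{diffuse} holds with $m=c_0=1/4$ for all $x$ and all $s\le s_0$, for some $s_0>0$.
\item[(ii)] Gaussian families are diffuse.
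\item[(iii)] There is a universal $p_0$ such that log-concave families with $p\ge p_0$ are diffuse.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=1+|x|^2$ and $\varphi(x)=W^{-1/4}$.

(i) Differentiation gives $\Delta\varphi\le-\frac12(p-\frac52)W^{-5/4}\le-\frac14W^{-5/4}$ and $|\nabla^3\varphi(x+z)|\le CW^{-7/4}(1+|z|)^4$. By Taylor's formula, for $s\le1$,
\[
\E\varphi(x+s\xi)\le W^{-1/4}-\big(\tfrac18-Cs\big)s^2W^{-5/4}.
\]
By convexity, $(W+s^2/4)^{-1/4}\ge W^{-1/4}-\frac1{16}s^2W^{-5/4}$. The claim follows.

(ii) By scaling, (i) gives $\E(a+|x+s\xi|^2)^{-1/4}\le(a+|x|^2+s^2/4)^{-1/4}$ for $a\ge1$ and $s\le s_0$. Write a Gaussian step of size $s$ as a sum of $k$ independent steps of size $s/\sqrt k\le s_0$, and apply this inequality $k$ times.

(iii) We use two facts about a log-concave vector $\xi$ with mean zero and identity covariance. Constants in this part are universal. First, Carbery and Wright~\cite{CW} proved that every non-zero polynomial $Q(\xi)$ of degree at most two satisfies
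\[
\|Q\|_{L^6}\le C\|Q\|_{L^2},\qquad\Pp(|Q|\le\varepsilon\,\E|Q|)\le C\sqrt\varepsilon\quad(\varepsilon>0).
\]
Second, Klartag~\cite{Klartag} proved that $|\xi|^2/p\to1$ in probability as $p\to\infty$, uniformly over such vectors. With the moment bound this gives $\Var(|\xi|^2/p)\le\delta_p$ for a universal sequence $\delta_p\to0$.

Let $v=ps^2/W$ and $Q=(1+|x+s\xi|^2)/(W(1+v))$. Then $\E Q=1$ and
\[
\Var Q\le\frac{8v/p+2\delta_pv^2}{(1+v)^2}\le(8/p+2\delta_p)\min(v,1).
\]
Expand $Q^{-1/4}$ to second order on $\{Q\ge1/2\}$, and use H\"older's inequality on the complement:
\[
\E Q^{-1/4}\le1+C\Var Q+(\E Q^{-3/8})^{2/3}\,\Pp(Q<1/2)^{1/3}\le1+C\Var Q .
\]
Here $\E Q^{-3/8}\le C$ by the small-ball bound, and $\Pp(Q<1/2)\le2^6\E|Q-1|^6\le C(\Var Q)^3$. For large $p$ we conclude that $\E Q^{-1/4}\le((1+v)/(1+v/2))^{1/4}$ for all $v\ge0$. This is~\eqref{diffuse} with $m=1/4$ and $c_0=p/2$.
\end{proof}

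Inequality~\eqref{diffuse} tolerates a drift. Let $\varphi_\varepsilon(x)=(1+|x|^2/\varepsilon^2)^{-m}$. If \eqref{diffuse} holds for the step length $s/\varepsilon$, then
\begin{equation}\label{drift}
\E\varphi_\varepsilon(x+s(\xi-b))\le\varphi_\varepsilon(x)+2|b|^2/c_0\qquad(x,b\in\R^p).
\end{equation}
This is trivial if $|b|^2\ge c_0/2$, since $\varphi_\varepsilon\le1$. Otherwise $|x-sb|^2+c_0s^2\ge(1-|b|^2/c_0)|x|^2$ shows that the left side is at most $(1-|b|^2/c_0)^{-m}\varphi_\varepsilon(x)$, which suffices. The error in~\eqref{drift} depends on neither $s$ nor $\varepsilon$.

\subsection{Distance from the sample mean}

Call $\theta\in\Theta^\circ$ \emph{mismatched} if $\nabla^2F(\theta)$ is not a scalar multiple of $\nabla^2G(\theta)$. The mismatched parameters form an open set.

\begin{proposition}\label{Prop}
Let $p\ge3$ and let $K$ be a compact set of mismatched parameters. There is $c_K>0$ such that, for every $\theta^*\in K$ and every rule with small steps,
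\[
\liminf_{T\to\infty}D_T\ge c_K,\qquad\text{where }D_T=\sum_{t=T}^{3T}\E|\mu_t-\bar y_t|^2 .
\]
If the family is diffuse, this holds for every rule.
\end{proposition}

\begin{proof}
Standardize at $\theta^*$ and let $J=\nabla^2F(\theta^*)$. For $T\le t\le3T$ put
\begin{gather*}
\xi_t=y_t-\mu^*,\qquad b_t=\mu_t-\mu^*,\qquad s_t=\sqrt T\alpha_t,\\
X_t=\sqrt T(w_t-w^*),\qquad Y_t=\sqrt TJ(\bar y_t-\mu^*),\qquad Z_t=X_t-Y_t .
\end{gather*}
Doob's inequality gives $\E\max_t|Y_t|^2\le C$. We have $w_t-w^*=Jb_t+O(|b_t|^2)$. Since $b_t$ is bounded, we also have $|b_t|^2\le C|\mu_t-\bar y_t|+|\bar y_t-\mu^*|^2$. Therefore
\begin{equation}\label{Zsum}
\sum_{t=T}^{3T}\E|Z_t|^2\le CTD_T+C .
\end{equation}
For $r\in(0,1]$, let $\tau$ be the first time $t\ge T$ at which $|Z_t|\ge r$.

\medskip\noindent\emph{Step 1: for a sufficiently small constant $r$, $\Pp(\tau<2T)\ge1/2$ for all large $T$.}
Let $T\le t<\min(\tau,2T)$. Unless $\theta_{t+1}\in\partial\Theta$, equation~\eqref{dual} gives $Z_{t+1}=Z_t+\zeta$, where
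\[
\zeta=S\xi_{t+1}+e,\qquad S=s_tI-\frac{\sqrt T}{t+1}J,\qquad e=-s_tb_t+\frac{Y_t}{t+1}.
\]
The matrices $I$ and $J$ are linearly independent, uniformly on $K$. So no step-size cancels the noise:
\begin{equation}\label{noise}
v:=\E_t|\zeta|^2=\tr S^2+|e|^2\ge c(s_t^2+1/T).
\end{equation}
Also $\E_t|\zeta|^4\le Cv^2$. Define $\psi(z)=|z|^2$ for $|z|<r$ and $\psi(z)=Lr^2$ otherwise. We claim that for a large constant $L\ge4$, independent of $r$, and for large $T$,
\begin{equation}\label{psi}
\E_t\psi(Z_t+\zeta)\ge\psi(Z_t)+\frac cT-\frac{Cr^2}T(1+|Y_t|^2).
\end{equation}

If $v>8r^2$, the Paley--Zygmund inequality gives $|\zeta|\ge2r$ with conditional probability at least $c$. The left side of~\eqref{psi} is then at least $cLr^2\ge2r^2$, which suffices.

If $v\le8r^2$, use $\psi(Z_t+\zeta)\ge|Z_t+\zeta|^2-16|\zeta|^4/(Lr^2)$. For large $L$ this gives
\[
\E_t\psi(Z_t+\zeta)\ge\psi(Z_t)+v/2-2r|e|.
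\]
By~\eqref{noise} and Young's inequality, $2r|e|\le v/4+Cr^2(|b_t|^2+|Y_t|^2/T)$. Moreover $|b_t|^2\le C|X_t|^2/T\le C(1+|Y_t|^2)/T$. This proves~\eqref{psi}.

If $\theta_{t+1}\in\partial\Theta$, then $|X_{t+1}|\ge c\sqrt T$. In that case $\psi(Z_{t+1})=\max\psi$ unless $|Y_{t+1}|\ge c\sqrt T-1$, an event of probability $O(T^{-2})$. Summing~\eqref{psi} up to $\min(\tau,2T)$ therefore yields
\[
Lr^2\ge c\,\Pp(\tau\ge2T)-Cr^2-o(1).
\]
Step 1 follows. We fix $r$ accordingly.

\medskip\noindent\emph{Step 2: the return after time $\tau$ is slow.}
Let $H=\{\tau<2T\}$, fix $\varepsilon,h\in(0,1)$, and put $k=\lceil hT\rceil$. On $H$ define $U_j=\varphi_\varepsilon(X_{\tau+j}-Y_\tau)$ for $0\le j\le k$. Then $U_0\le(\varepsilon/r)^{2m}$.

Suppose first that the family is diffuse. Apply~\eqref{drift} to each step after $\tau$. A step that ends on $\partial\Theta$ adds at most $1$, and $\mathbf 1\{\theta_{t+1}\in\partial\Theta\}\le C|b_{t+1}|^2$. Hence
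\begin{equation}\label{U}
\E[U_j;H]\le(\varepsilon/r)^{2m}+C\,\E\Big[\sum_{t=\tau}^{\tau+k}|b_t|^2;H\Big]\le(\varepsilon/r)^{2m}+C(D_T+h)+o(1).
\end{equation}
The last step uses $|b_t|^2\le2|\mu_t-\bar y_t|^2+C\max_i|Y_i|^2/T$.

For a rule with small steps, use Lemma~\ref{LemDiffuse}(i) instead, and replace $U_j$ by zero after the first step with $s_t>\varepsilon s_0$. Such a step occurs in $[T,3T]$ with probability $o(1)$. So the final bound in~\eqref{U} holds in this case too.

The target moves little in $k$ steps. Indeed,
\[
Y_{\tau+j}-Y_\tau=\frac1{\tau+j}\Big(\sqrt TJ\sum_{i=1}^j\xi_{\tau+i}-jY_\tau\Big),
\]
so $\E[|Y_{\tau+j}-Y_\tau|^2;H]\le Ch+o(1)$. Since $1-\varphi_\varepsilon(x)\le|x|^2/\varepsilon^2$, on $H$ we have
\[
1\le U_j+2\varepsilon^{-2}\big(|Z_{\tau+j}|^2+|Y_{\tau+j}-Y_\tau|^2\big).
\]
Take expectations on $H$ and average over $1\le j\le k$. By Step 1, \eqref{Zsum} and~\eqref{U},
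\[
\frac12\le\Big(\frac\varepsilon r\Big)^{2m}+\frac{Ch}{\varepsilon^2}+\frac{CD_T}{h\varepsilon^2}+o(1).
\]
Choose $\varepsilon$ and then $h$ so that the first two terms on the right are each at most $1/8$. The proposition follows.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{ThmLower}
Let $p\ge3$ and let $K$ be a compact set of mismatched parameters. There is $c>0$ such that, for every rule with small steps,
\[
\limsup_{t\to\infty}\,t\,\E_\theta|\mu_t-g(\theta)|^2\ \ge\ \tr\nabla^2G(\theta)+c\qquad\text{for almost every }\theta\in K .
\]
If the family is diffuse, this holds for every rule. In particular, it holds for every rule in Gaussian families, and in log-concave families with $p\ge p_0$.
\end{theorem}

The proof converts distance from the sample mean into excess risk by averaging over the parameter, in the spirit of the classical results on superefficiency~\cite[Chapter 8]{vdV}.

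\begin{proof}
Take $c=c_K/2$. Fix $t_0$, and let $A$ be the set of $\theta\in K$ such that $t\,\E_\theta|\mu_t-g(\theta)|^2\le\tr\nabla^2G(\theta)+c$ for all $t\ge t_0$. It suffices to show that its Lebesgue measure $|A|$ is zero. With $d_t=\sqrt t(\mu_t-\bar y_t)$ and $\eta_t=\sqrt t(\bar y_t-g(\theta))$,
\begin{equation}\label{pyth}
t\,\E_\theta|\mu_t-g(\theta)|^2=\tr\nabla^2G(\theta)+\E_\theta|d_t|^2+2\E_\theta\langle d_t,\eta_t\rangle .
\end{equation}
We show that the integral of the last term over $A$ tends to zero.

Let $d_t^L=d_t\mathbf 1\{|d_t|\le L\}$. On $A$ we have $\E_\theta|d_t|^2\le C$ for $t\ge t_0$, so H\"older's inequality gives
\[
|\E_\theta\langle d_t-d_t^L,\eta_t\rangle|\le\|d_t\|_{L^2}\|\eta_t\|_{L^4}\,\Pp_\theta(|d_t|>L)^{1/4}\le CL^{-1/2}.
\]
The statistic $d_t^L$ does not involve $\theta$, and the score of the sample is $\sqrt t\,\eta_t$. Therefore
\[
\E_\theta\langle d_t^L,\eta_t\rangle=t^{-1/2}\operatorname{div}_\theta\E_\theta d_t^L .
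\]
Integration by parts shows that these functions tend to zero against every smooth test function with compact support in $\Theta^\circ$. They are bounded by $CL$, so they also tend to zero against $\mathbf 1_A$. Letting $L\to\infty$ proves the assertion.

Now~\eqref{pyth} gives $\limsup_t\int_A\E_\theta|d_t|^2d\theta\le c|A|$. By Proposition~\ref{Prop} and Fatou's lemma,
\[
2c|A|\le\liminf_{T\to\infty}\int_AD_T\,d\theta\le c|A|\log3 .
\]
Since $\log3<2$, we obtain $|A|=0$.
\end{proof}

\section{Efficiency with an arbitrary potential}

Step 1 of Proposition~\ref{Prop} did not use $p\ge3$, small steps or diffuseness. A mismatched iterate therefore always makes excursions away from the sample mean. In this section we construct rules whose excursions are too brief to affect the risk.

\begin{theorem}\label{ThmUpper}
Let $F$ be any potential.
\begin{enumerate}
\item[(a)] If $p\le2$, there is a rule for which $\mu_t$ is Fisher efficient and $\alpha_t=O(t^{-3/4})$ almost surely.
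\item[(b)] If the family is steerable, there is a rule for which $\mu_t$ is Fisher efficient and $\alpha_t=O(t^{-1/2}\log^Ct)$ almost surely. Every discrete family is steerable, in every dimension. So is the family obtained by convolving its base measure with a sufficiently narrow Gaussian.
\end{enumerate}
\end{theorem}

Both rules repeatedly steer the iterate to a recent maximum likelihood estimate. We begin with the part they share.

\subsection{Steering in epochs}

Fix $\lambda>0$ with $\nabla^2G\succeq\lambda\nabla^2F$ on $\Theta$. Use $\alpha_t=0$ before time $T_1=3$. Epoch $k$ starts at $T=T_k$ and ends at $T_{k+1}=T+2n$, where
\[
\delta=(\log T)^{-1/4},\qquad n=\lceil\delta T\rceil .
\]
Then $\log T_k\ge ck^{4/5}$. Let $\hat\theta=\hat\theta_T$ maximize the likelihood of $y_1,\dots,y_T$ over $\Theta$, and put $\hat w=\nabla F(\hat\theta)$ and $\hat\mu=g(\hat\theta)$. During the epoch the rule acts as follows.
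\begin{enumerate}
\item It waits for $\omega$ steps with step-size zero, where $\omega$ is uniform on $\{0,\dots,n-1\}$ and independent of everything else.
\item It runs a \emph{local procedure} aimed at $\hat w$, specified below. The procedure may abort.
\item After an abort, it uses the step-sizes $2/(\lambda(i+2))$, $i=0,1,\dots$, until the epoch ends.
\end{enumerate}
The random wait spreads the cost of an excursion over many deterministic times.

Imagine stages 2 and 3 continued for $2n$ steps in total. Let $r_j$ be the value of $\sqrt T|w-\hat w|$ after $j$ of these steps, and let $\kappa$ be the abort time, with $\kappa=\infty$ if there is none. The sequence $(r_j)$ is independent of $\omega$. Define
\[
H_T=\{\sqrt T|\bar y_T-\mu^*|\le\Lambda\},\qquad\Lambda=(\log T)^{2/3}.
\]
By Bernstein's inequality $\Pp(H_T^c)=O(T^{-10})$. For large $T$, on $H_T$ we have $\hat\mu=\bar y_T$, and $\hat\theta$ is at distance at least $c$ from $\partial\Theta$.

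\begin{lemma}\label{LemEpoch}
Suppose that for each $\theta^*\in\Theta^\circ$ there are $c>0$ and numbers $\gamma_T\to0$ such that, for large $T$, on $H_T$,
\begin{equation}\label{local}
\frac1n\,\E_T\sum_{j\le2n,\ j<\kappa}r_j^2\le\gamma_T(1+r_0^2),\qquad\Pp_T(\kappa\le2n)\le T^{-c}(1+r_0^2).
\end{equation}
Then $\mu_t$ is Fisher efficient, $\E r_0^2\to0$, and almost surely only finitely many epochs contain an abort.
\end{lemma}

\begin{proof}
The basic mirror descent inequality~\cite[Lemma 2.1]{NJLS} states that
\[
B_F(\theta^*,\theta_{t+1})\le B_F(\theta^*,\theta_t)-\alpha_t\langle\mu_t-y_{t+1},\theta_t-\theta^*\rangle+C\alpha_t^2|\mu_t-y_{t+1}|^2 .
\]
By the choice of $\lambda$, this implies $\E_tB_F(\theta^*,\theta_{t+1})\le(1-\lambda\alpha_t)B_F(\theta^*,\theta_t)+C\alpha_t^2$. By induction, the expected divergence $i$ steps after an abort is at most $C/(i+1)$, whatever the starting point. On $H_T$, and given an abort, stage 3 thus contributes at most $C(\delta^{-1}\log T+\Lambda^2)\le C\log^2T$ to the expectation of $n^{-1}\sum_jr_j^2$. Off $H_T$ we use $r_j^2\le CT$. Writing $e_k=\E r_0^2$ in epoch $k$, we obtain from~\eqref{local}
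\[
\frac1n\sum_{j=0}^{2n}\E r_j^2\le o(1)(1+e_k).
\]
Averaging over $\omega$ gives, for $0\le i\le2n$,
\begin{equation}\label{epoch}
T\,\E|w_{T+i}-\hat w|^2=\E r_{\max(i-\omega,0)}^2\le e_k\mathbf 1\{i<n\}+o(1)(1+e_k).
\end{equation}
The estimate $\hat\theta_T$ is a Lipschitz function of $\bar y_T$, and $T\,\E|\bar y_{T+i}-\bar y_T|^2\le C\delta$. Taking $i=2n$ therefore gives $e_{k+1}\le o(1)(1+e_k)$, so $e_k\to0$.

Also $T\,\E|\hat\mu-\bar y_T|^2\to0$, because the two vectors agree on $H_T$. Now~\eqref{epoch} yields $t\,\E|\mu_t-\bar y_t|^2\to0$, which implies Fisher efficiency. Finally, the abort probabilities are $O(T_k^{-c})$ and hence summable.
\end{proof}

\subsection{Dimensions one and two}

\begin{proof}[Proof of Theorem~\ref{ThmUpper}(a)]
Condition on the history at time $T$ and standardize at $\hat\theta$. This affects~\eqref{local} only through constants. Put
\[
X=\sqrt T(w-\hat w),\qquad r=|X|,\qquad\ell(r)=\log(1+T^{1/4}/r^2),\qquad c_1=\lambda/4 .
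\]
The local procedure uses step-size zero if $r\le\delta$ and aborts if $r>T^{1/6}$. Otherwise it is \emph{active} and uses
\[
\alpha=a/T,\qquad a=c_1r^2\ell(r)\le c_1T^{1/4}.
\]
It remains to verify~\eqref{local}. Lemma~\ref{LemEpoch} then gives both efficiency and the bound on $\alpha_t$.

Work on $H_T$ with $T$ large. We may replace the law of the observations used by the procedure by its conditional law given $|y|\le\log^2T$. The two runs can be coupled to agree with probability $1-O(T^{-10})$, and the first two moments change by $O(T^{-10})$. By~\eqref{move}, an active step then avoids $\partial\Theta$. Its increment $\zeta=aT^{-1/2}(y_{t+1}-\mu_t)$ satisfies $|\zeta|\le\delta/2$ and
\[
\E_t\zeta=-\frac aT\big(MX+O(\Lambda)\big),\qquad
\E_t\zeta\zeta^\top=\frac{a^2}T\big(I+O(T^{-1/3})\big),\qquad
\E_t|\zeta|^3\le\frac{Ca^3}{T^{3/2}},
\]
where $M=\nabla^2F(\hat\theta)^{-1}\succeq4c_1I$.

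For $r\ge\delta/2$ define
\[
V(r)=\int_{\delta/2}^r\frac{1+\delta/s}{s\,\ell(s)}\,ds,
\]
and regard $V$ as a radial function of $X$. We have $0\le-r\ell'\le2\min(1,\ell)$ and $|r^2\ell''|\le C\ell$. So for $r\ge\delta$ and $i=2,3$, the $i$th derivatives of $V$ within distance $r/2$ of $X$ are at most $CV'(r)r^{1-i}$. Because $p\le2$,
\[
\Delta V\le V''+\frac{V'}r=V'\Big(-\frac{\ell'}\ell-\frac\delta{r(r+\delta)}\Big)\le V'\Big(\frac2{r\ell}-\frac\delta{2r^2}\Big).
\]
For an active step, Taylor's formula now gives
\[
\E_tV(|X+\zeta|)-V(r)\le\frac{aV'}T\Big[-4c_1r+C\Lambda+c_1r-\frac{c_1\delta\ell}4+\frac{Ca}{rT^{1/3}}+\frac{Ca^2}{r^2T^{1/2}}\Big].
\]
The last two terms are $o(r)$ uniformly, since $\ell\le\log T$, $a\le c_1T^{1/4}$ and $r\ge\delta$. Next, $C\Lambda\le c_1r+c_1\delta\ell/4$. Indeed, if $c_1r<C\Lambda$, then $\delta\ell\ge\frac15(\log T)^{3/4}$, which is of larger order than $\Lambda$. The bracket is therefore at most $-c_1r$. Since $aV'\ge c_1r$,
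\[
\E_tV(|X+\zeta|)\le V(r)-c_1^2r^2/T .
\]

If $r_0\le\delta$ or $r_0>T^{1/6}$, then~\eqref{local} is immediate. Otherwise, optional stopping bounds the expected sum of $r_j^2$ over active steps by $CTV(r_0)$, and the abort probability by $V(r_0)/V(T^{1/6})$. The function $r^2\ell(r)$ is increasing and at most $T^{1/4}$, so
\[
V(r_0)\le\frac{Cr_0^2}{\delta^2\log T},\qquad V(T^{1/6})\ge cT^{1/12}.
\]
The first quantity in~\eqref{local} is thus at most $3\delta^2+Cr_0^2/(\delta^3\log T)+o(1)$, and $\delta^3\log T\to\infty$. The second is at most $CT^{-1/12}(1+r_0^2)$.
\end{proof}

\subsection{Discrete families in any dimension}\label{SecSteer}

In a discrete family the rule can guess the next few observations, and choose step-sizes that reach the target if the guess is right. Wrong guesses may be far more likely, but each increases the logarithm of the distance by only a bounded amount on average.

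\begin{proof}[Proof of Theorem~\ref{ThmUpper}(b)]
We first make steerability uniform. If $Q\ge0$ has finite mean and $\E\log Q<0$, then $\E Q^\beta<1$ for all small $\beta>0$. For fixed $\beta$ and $s_i$, the function
\[
(\theta,\mu,u)\mapsto\E_\theta\Big|u+\sum_is_i(y_i-\mu)\Big|^\beta
\]
is continuous. By compactness, there are $\beta,\rho\in(0,1)$, an integer $N$, and a finite list of vectors $(s_1,\dots,s_N)$ such that, for every $\theta\in\Theta$ and unit vector $u$, some vector in the list satisfies
\begin{equation}\label{contract}
\E_\theta\Big|u+\sum_{i=1}^Ns_i(y_i-g(\theta))\Big|^\beta\le\rho .
\end{equation}

In a discrete family, $g(\theta)$ lies in the interior of the convex hull of the atoms. Hence $-u=\sum_is_i(a_i-g(\theta))$ for finitely many atoms $a_i$ and numbers $s_i\ge0$. With positive probability $y_i=a_i$ for all $i$, so the expected logarithm is $-\infty$ and the family is steerable. Convolving $\nu$ with $\mathcal N(0,\sigma^2I)$ adds an independent $\mathcal N(0,\sigma^2I)$ vector to each centered observation. This increases the left side of~\eqref{contract} by at most $C\sigma^\beta$. By Jensen's inequality, the new family is steerable for small $\sigma$.

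We now define the local procedure. Let $x=w-\hat w$ and $r=\sqrt T|x|$. If $r\le\delta$, use step-size zero from then on. If $r>T^{1/6}$, abort. Otherwise make an \emph{attempt}: take the first vector in the list that satisfies~\eqref{contract} for $(\hat\theta,x/|x|)$, and use the step-sizes $|x|s_1,\dots,|x|s_N$. Then repeat.

Work on $H_T$ with $T$ large. Label the observations in an attempt $y_1,\dots,y_N$ and let $\Gamma=1+\sum_i|y_i|$. By~\eqref{move}, $|w-\hat w|\le C\Gamma|x|$ throughout the attempt. Its endpoint satisfies
\[
x'=x+|x|\sum_is_i(y_i-\hat\mu)+O(\Gamma^2|x|^2).
\]
If the boundary is not reached, this follows from~\eqref{dual}. If it is reached, then $\Gamma|x|\ge c$ and the estimate is trivial. Since $|x|\le T^{-1/3}$ and $|\hat\theta-\theta^*|\le C\Lambda/\sqrt T$, uniform continuity and~\eqref{contract} give
\begin{equation}\label{super}
\E_t|x'|^\beta\le\rho'|x|^\beta,\qquad\rho'=(1+\rho)/2<1 .
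\end{equation}

The probability of more than $i$ attempts is therefore at most $(\rho')^i(T^{1/6}/\delta)^\beta$, so their expected number is at most $C\log T$. Each contributes at most $CT^{1/3}$ in conditional expectation to $\sum_jr_j^2$. The first quantity in~\eqref{local} is thus at most $3\delta^2+CT^{1/3}(\log T)/n=o(1)$.

By~\eqref{super} and the maximal inequality for supermartingales, the probability that $r$ exceeds a level $L$ between attempts is at most $(r_0/L)^\beta$. Taking $L=T^{1/6}$ gives the second bound in~\eqref{local}, so Lemma~\ref{LemEpoch} applies.

Finally, take $L=k^{2/\beta}$ in epoch $k$. Since $\E r_0^\beta$ is bounded, the Borel--Cantelli lemma shows that eventually every attempt starts with $r\le k^{2/\beta}$. Its step-sizes are at most $Ck^{2/\beta}T_k^{-1/2}$. There are only finitely many aborts, and $\log T_k\ge ck^{4/5}$. Hence $\alpha_t=O(t^{-1/2}\log^Ct)$ almost surely.
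\end{proof}

\section{Consequences}

\subsection{Which potentials are efficient}

Theorem~\ref{ThmLower} gives a converse to Corollary 1 of~\cite{RM}.

\begin{corollary}\label{Cor}
Let $p\ge3$, and suppose that mirror descent with potential $F$ is Fisher efficient under some rule. If the rule has small steps or the family is diffuse, then on $\Theta$ the potential $F$ is a positive multiple of $G$ plus an affine function.
\end{corollary}

\begin{proof}
By Theorem~\ref{ThmLower}, the open set of mismatched parameters has measure zero, so it is empty. Thus $F_{ij}=aG_{ij}$ on $\Theta^\circ$ for a smooth function $a>0$, where subscripts denote derivatives. Symmetry of third derivatives gives $a_kG_{ij}=a_iG_{kj}$. Contracting with the inverse of $(G_{ij})$ gives $(p-1)a_k=0$, so $a$ is constant.
\end{proof}

Corollary~\ref{Cor}, Lemma~\ref{LemDiffuse} and Theorem~\ref{ThmUpper} prove every entry of Table~\ref{Tab}. Theorem~\ref{ThmUpper}(b) also shows that the small-step condition is sharp up to logarithmic factors.

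With arbitrary steps, the answer is unstable under small changes of the Fisher metric. Restrict a Gaussian base density to the lattice $\varepsilon\mathbb Z^p$, with $p\ge3$. As $\varepsilon\to0$, the Fisher metric converges on $\Theta$, with all derivatives, to that of the Gaussian family. Yet every potential can be made efficient for each $\varepsilon>0$, while Corollary~\ref{Cor} applies in the limit.

\subsection{Connection to other online methods}

Efficiency is usually recovered by averaging the iterates~\cite{PJ} or by estimating a matrix gain~\cite{Wei}. In dimension one a scalar gain suffices, as shown by Venter~\cite{Venter}, so the new case of Theorem~\ref{ThmUpper}(a) is $p=2$.

The closest lower bound we know is that of Ge, Kakade, Kidambi and Netrapalli~\cite{Ge}. They construct least squares problems on which, for predetermined step-sizes, the last iterate is infinitely often worse than the optimal rate by nearly the condition number. That bound is informative when the condition number is large. Theorem~\ref{ThmLower} gives no such growth, but it covers data-dependent rules and every mismatch. Ou, Paudice and Wang~\cite{Ou} prove lower bounds for predictable step-sizes, which concern almost sure convergence exponents rather than the Cram\'er--Rao constant.

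Li, Tai and E~\cite{LTE} treat the choice of step-size as a control problem. Negative powers of the distance are a standard tool for proving transience, used for adaptively controlled walks by Peres, Popov and Sousi~\cite{PPS}. Lemma~\ref{LemDiffuse}(i) is a version of their computation. The role of dimension three is reminiscent of Brown's explanation of the Stein phenomenon through recurrence~\cite{Brown}.

\section{Discussion}

With small steps and $p\ge3$, Fisher efficiency singles out the natural gradient among all mirror descent algorithms, even if the step-size rule remembers the entire sample. The same is true with arbitrary steps in diffuse families. It is false in dimension two and in discrete families. The rules in Theorem~\ref{ThmUpper} compute the maximum likelihood estimate in order to steer towards it. They mark the limits of the lower bound and are not meant as practical algorithms.

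Several questions remain. For arbitrary steps and $p\ge3$, we have not classified the families that are neither diffuse nor steerable. In particular, we do not know whether the lower bound holds for all log-concave families from $p=3$ on. We have also not determined the best constant in Theorem~\ref{ThmLower}, or treated step-sizes that depend on the observation used in the current step.

\end{document}
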